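# Learning All Subsequential Functions from Positive Data in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsequential transducers are a basic model for tasks in which a string must be interpreted by another string. Oncina, García and Vidal gave an algorithm, OSTIA, that learns them from input-output pairs with a cubic time bound. Its representative samples cover only total functions, and later treatments of partial functions require negative examples, the domain, or the structure of the transducer. This paper presents an algorithm that needs none of this information and runs in time *linear* in the size of the training set. It always returns a consistent subsequential transducer, and it identifies *every* subsequential function, total or partial, from a characteristic sample of polynomial size. For total functions it returns the canonical transducer. The main device is a way of splicing successive conjectures together, so that the data need only be scanned a fixed number of times.

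## I. INTRODUCTION

Many problems in Pattern Recognition and language processing call for a string as the answer, rather than a class label. Subsequential transducers are attractive models for such problems, since they read their input once, deterministically, and can postpone their output until it is determined. The question is then how much time, how many examples and how much prior knowledge are needed to learn them.

The fundamental result is due to Oncina, García and Vidal (1993) [1]. Their algorithm OSTIA has the time bound $O(N^3(M+k))$, where $N$ is the total length of the inputs, $M$ the greatest length of an output and $k$ the size of the input alphabet. Their main theorem asserts that OSTIA identifies the subsequential functions in the limit from positive data, the limit being required to agree with the target on its domain. The proof constructs a representative sample when the target is total.

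For partial targets, Oncina and Varó (1996) [2] pointed out that convergence is not guaranteed. They restored it by supplying negative examples or an automaton for the domain. Faster algorithms have been obtained by restricting the class. Chandlee et al. (2014) [3] treat strictly local functions, and Jardine et al. (2014) [4] reach linear time when the underlying automaton is given in advance. Boiret et al. (2012) [5] extend polynomial-time learning to transducers with look-ahead.

Another line of work uses queries. Vilar (1996) [6] adapted Angluin's algorithm [7] to subsequential transducers, and a query algorithm can be simulated on a sample, as in Goldman and Mathias [8] or Bohn and Löding [9]. The drawback of this simulation is that the whole sample must be searched again for each new conjecture.

In this paper the time is reduced to linear for the entire class, with positive data alone. Let $n$ be the number of states of the canonical transducer of the target, which the learner does not know, and let $\|T\|$ be the total size of the training set. The results are as follows.

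| Target | Time | Pairs in the characteristic sample | Transducer returned |
|---|---|---|---|
| total | $O(\lVert T\rVert)$ | $O(kn^2)$ | canonical |
| arbitrary | $O(\lVert T\rVert)$ | $O(kn^3)$ | at most $n^3+n^2$ states |
| arbitrary, with a variant | $O(n\lVert T\rVert)$ | $O(kn^2)$ | at most $n$ states |

The first two lines refer to the same algorithm, and its time bound holds on every training set. We know of no earlier linear-time learner with polynomial data, even for the total functions.

Several ingredients are borrowed. Observation tables come from Gold [10] and Angluin [7], and their use for transducers from [6]. The binary search in a counterexample is due to Rivest and Schapire [11]. The conflict test is the apartness relation of Vaandrager et al. [12], and tables are maintained by partition refinement [13]. Porat and Feldman [14] studied learning from ordered examples. Reading a characteristic sample off a fixed run of the learner is the method of [8].

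What is new is the way repeated searches are avoided. One scan in order of length gives a transducer that is correct on all long strings. One scan in dictionary order gives a list of transducers, each correct on an interval. These are then joined into a single deterministic transducer.

## II. MATHEMATICAL BACKGROUND AND NOTATION

Let $X$ and $Y$ be finite alphabets, with $X$ ordered and $k=|X|$. The empty string is $\lambda$, and $lcp$ denotes the longest common prefix. In the *lexicographic* order a string precedes its extensions. The *shortlex* order compares lengths first and breaks ties lexicographically. The word "least" always refers to the shortlex order.

A *subsequential transducer* has finitely many states, an initial state, edges $(p,a,y,q)$ with $a\in X$ and $y\in Y^*$, and a partial function $\sigma$ assigning final outputs to states. There is at most one edge for each $p$ and $a$. Its value on $w$ is the output of the path that reads $w$, followed by the final output of the state reached, when both exist.

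Partial functions are identified with their graphs, and $g$ *extends* $f$ if $f\subseteq g$. A *conflict* of $f$ and $g$ is a string on which both are defined and differ. As in [1], targets satisfy $t(\lambda)=\lambda$. A *sample* is a finite function $T$ containing $(\lambda,\lambda)$, and

$$\|T\|=\sum_{(u,v)\in T}(1+|u|+|v|).$$

Let $P(f)$ be the set of prefixes of strings in $Dom(f)$. For $x\in P(f)$ put

$$\ell_f(x)=lcp(f(xX^*)),\qquad f_x(e)=\ell_f(x)^{-1}f(xe).$$

The partial function $f_x$ is the *tail* of $x$. If $xa\in P(f)$ and $o_f(x,a)=\ell_f(x)^{-1}\ell_f(xa)$, then

$$f_x(ae)=o_f(x,a)\,f_{xa}(e),\tag{1}$$

the two sides being defined for the same strings $e$.

We use the following standard fact [1, Sect. III]. A subsequential function $t$ has finitely many tails. They are the states of its *canonical transducer* $\tau(t)$, which has initial state $t_\lambda$, edges $(t_x,a,o_t(x,a),t_{xa})$ and final outputs $t_x(\lambda)$. Started at $t_x$, it realizes $t_x$. The number of tails is denoted by $n$.

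Following [10] and [15], a sample $S\subseteq t$ is *characteristic* for an algorithm if, on all samples $T$ with $S\subseteq T\subseteq t$, the algorithm returns one and the same transducer, and that transducer extends $t$. Every positive presentation eventually includes $S$, so the existence of $S$ implies identification in the limit in the sense of [1].

*Example 1.* Let $t(\lambda)=\lambda$, $t(ba^jb)=\alpha^j$ and $t(ca^jc)=\beta^j$ for $j\ge0$. This function is subsequential, and the tails $t_b$ and $t_c$ have no conflict. Yet no subsequential extension of $t$ can send $b$ and $c$ to the same state. The output written along $a^j$ would have to be empty, leaving all of $\alpha^j$ to two edges and a final output. Thus, for partial functions, the absence of conflicts does not justify a merge.

Two lemmas bound the lengths of the examples that will be needed.

**Lemma 1.** Let $t$ have $n$ tails.

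(a) For each $x\in P(t)$ there are at most two pairs of $t$, with inputs $xe$ and $|e|<2n$, whose outputs have longest common prefix $\ell_t(x)$.

(b) If $t$ is total, any two different tails have a conflict of length less than $2n$.

*Proof.* Fix a state $p$ of $\tau(t)$ and $c\in Y$. The values of a tail have longest common prefix $\lambda$, so some accepting path from $p$ has an output that does not begin with $c$. Remove the cycles from the initial part of this path whose edges write $\lambda$. If an edge with nonempty output comes next, replace everything after that edge by a shortest accepting path. This gives a string $e(p,c)$ on which the tail $p$ has a value not beginning with $c$. Its length is less than $2n$, and at most $n$ if $t$ is total.

For (a), take a shortest $e_0\in Dom(t_x)$. If $t_x(e_0)$ is nonempty and begins with $c$, take also $e(t_x,c)$.

For (b), colour each state by its final output and the outputs of its $k$ edges. Two different states reach different colours under some string. By Moore's theorem [16], a shortest such string $u$ has length at most $n-2$. The same output is written along $u$ from both states. If the states reached have different final outputs, $u$ is a conflict. Otherwise they write $y\ne y'$ on some symbol $a$, say with $|y|\le|y'|$. If $y$ is not a prefix of $y'$, then $ua$ is a conflict. If $y'$ begins with $yc$, then $ua\,e(p,c)$ is a conflict, where $p$ is the end of the edge writing $y$. □

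The second lemma is a form of the classical pumping argument for functional transducers [17]. From now on, $B=n(n+1)$.

**Lemma 2.** Let $f$ and $g$ be realized by subsequential transducers with at most $n$ states each, with no condition on their values at $\lambda$. Let $W$ be the set of their conflicts, or the union of that set with $Dom(f)\setminus Dom(g)$.

(a) If $uv\in W$ and $|v|\ge2B$, then $uv'\in W$ for some $v'$ with $|v|-2B\le|v'|<|v|$.

(b) If $W$ is finite, all its strings have length less than $B$.

*Proof.* Complete the transducer of $g$ with a sink having no final output, and run both transducers together. There are at most $B$ pairs of states. Deleting or repeating a factor that leads from a pair back to itself preserves membership in each domain. Hence, with the factorizations below, only the case of a conflict needs an argument. We compute in the free group over $Y$.

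(a) Some pair occurs three times in the first $2B+1$ positions of $v$. Write $uv=w_0w_1w_2w_3$, where $w_1,w_2$ are the two resulting loops. Both $h=f$ and $h=g$ satisfy

$$h(w_0w_1w_2w_3)=h(w_0w_1w_3)\,h(w_0w_3)^{-1}\,h(w_0w_2w_3).$$

So one of the three shorter strings is a conflict.

(b) A string of $W$ of length at least $B$ has the form $w_0w_1w_2$ with $w_1$ a loop. For both functions, the values $h_i=h(w_0w_1^iw_2)$ satisfy $h_{i-1}=h_ih_{i+1}^{-1}h_i$. If $f$ and $g$ agreed for all large $i$, they would therefore agree for $i=1$. Thus $W$ is infinite. □

## III. TABLE TRANSDUCERS

Fix a sample $T$. Given a set $E$ of suffixes and $u,v\in P(T)$, write $u\equiv v$ when $T_u$ and $T_v$ are defined on the same members of $E$ and have the same values there. A missing example is thus treated as a string outside the domain.

A *table* is a pair $(R,E)$ in which $R\subseteq P(T)$ is prefix-closed, contains $\lambda$, and has no two equivalent members. Its *table transducer* $H=H(R,E)$ has states $R$, initial state $\lambda$, final outputs $\sigma(r)=T_r(\lambda)$, and edges

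$$(r,a,o_T(r,a),r')\qquad\text{for } r,r'\in R,\quad ra\in P(T),\quad ra\equiv r'.$$

If no member of $R$ is equivalent to $ra$, the edge is absent. We say that $H$ *errs* on $w$ if $w\in Dom(T)$ and $H(w)$ is undefined or different from $T(w)$.

Suppose that $H$ errs on $w=a_1\cdots a_h$, and let $e_j=a_{j+1}\cdots a_h$. Call $j$ *good* if $H$ can read $a_1\cdots a_j$, reaching a state $r_j$ with output $y_j$, and

$$y_j\,T_{r_j}(e_j)=T(w).$$

The index $0$ is good and $h$ is not. The operation REFINE($w$) finds, by binary search, an index $j$ such that $j-1$ is good and $j$ is not. It then adds $e_j$ to $E$ and $r_{j-1}a_j$ to $R$.

**Lemma 3.** REFINE produces a table with one more state.

*Proof.* Put $x=r_{j-1}a_j$. Since $j-1$ is good, $xe_j\in Dom(T)$, and (1) gives

$$y_{j-1}\,o_T(r_{j-1},a_j)\,T_x(e_j)=T(w).$$

Suppose $x$ were equivalent, with respect to $E\cup\{e_j\}$, to an old state $r$. Then $H$ would have the edge $(r_{j-1},a_j,o_T(r_{j-1},a_j),r)$, and $T_r(e_j)=T_x(e_j)$. This would make $j$ good. So $x$ is inequivalent to all the old states, which remain inequivalent to one another. □

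A refinement may spoil strings that were translated correctly before it. The algorithm of the next section is designed to avoid going back to those strings repeatedly.

## IV. THE LEARNING ALGORITHM

The *Linear Subsequential Transducer Inference Algorithm* (LSTIA) is shown in Fig. 1. Stage 1 creates the states that are revealed by conflicts. Stage 2 produces a transducer $H_0$ and a length $L$ from which on $H_0$ is correct.

Stage 3 groups the inputs by their *heads*. The head of $w\in Dom(T)$ is $w$ itself if $|w|<L$, and its prefix of length $L$ otherwise. The heads $z_1,\dots,z_m$ at which an error is found are said to be *marked*. If this stage is reached, then $m\ge1$.

```
Algorithm LSTIA
INPUT:  a sample T
OUTPUT: a subsequential transducer that extends T
// H always denotes H(R,E) for the current table //

// Stage 1 //
R := {λ};  E := ∅
queue the strings of X ∩ P(T), in alphabetical order
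while the queue is not empty do
    remove the first string x from the queue
    if x ≡ r for some r ∈ R, and T_x and T_r have a conflict then
        add their least conflict to E
    if no r ∈ R satisfies x ≡ r then
        add x to R
        queue the strings of xX ∩ P(T), in alphabetical order

// Stage 2 //
for each w ∈ Dom(T), in shortlex order, do
    if H errs on w then REFINE(w)
H_0 := H
if H_0 extends T then return H_0
L := 1 + the greatest length of a string on which H_0 errs

// Stage 3 //
m := 0
for each head z, in lexicographic order, do
    if H errs on some string with head z then
        REFINE(the least such string)
        m := m+1;  z_m := z;  H_m := H

// Stage 4 //
return the spliced transducer G
```

Fig. 1. The inference algorithm.

Stage 1 keeps the members of $R$ inequivalent, and each suffix it adds to $E$ is followed by a new state. With Lemma 3, this shows that $(R,E)$ is always a table and that $|E|<|R|$.

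To define $G$, let the *spine* $Z$ consist of those prefixes of marked heads that have length less than $L$. An *exit* is a string $x=ua\in P(T)$ with $u\in Z$, $a\in X$ and $x\notin Z$. Every exit has length at most $L$, and every input outside $Z$ begins with exactly one exit. The *index* of an exit $x$ is $0$ if $x$ is itself a marked head. Otherwise it is the number of marked heads that precede $x$ lexicographically.

The transducer $G$ has initial state $\lambda$. It contains the states $Z$, the edges $(u,a,\lambda,ua)$ for $u,ua\in Z$, and the final outputs $T(u)$ for $u\in Z\cap Dom(T)$. Its other states have the form $(i,r)$, with $r$ a state of $H_i$. Each input $w=uav$ outside $Z$, whose exit $ua$ has index $i$, *contributes* the following:

1. the edge $(u,a,y,(i,r))$, where $H_i$ reaches $r$ with output $y$ on reading $ua$;
2. copies, on the states $(i,\cdot)$, of the edges that $H_i$ then uses to read $v$, and of the final output it uses at the end.

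**Proposition 1.** The transducer returned by LSTIA is subsequential and extends $T$.

*Proof.* Only $G$ needs consideration. We claim that if $x$ is an exit of index $i$, then $H_i$ is correct on every input beginning with $x$.

If $x$ is a marked head, then $|x|=L$, since shorter marked heads belong to $Z$. The claim follows because $H_0$ is correct on all inputs of length at least $L$.

Otherwise no marked head begins with $x$. The strings beginning with $x$ form a lexicographic interval, so each of them is preceded by exactly $i$ marked heads. Since $|x|\le L$, the head of any input beginning with $x$ lies in this interval. That head was therefore examined while the current transducer was $H_i$, and it was not marked. This proves the claim.

In particular, all the contributions are well defined. The edge for an exit depends only on that exit, and the edges among the states $(i,\cdot)$ are copied from the deterministic transducer $H_i$. Hence $G$ is deterministic. Its value on an input $w$ is $T(w)$ if $w\in Z$, and $H_i(w)=T(w)$ otherwise. □

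For the cost, put $s=\|T\|$. We use a unit-cost random access machine with words, and symbols, of $O(\log s)$ bits. A dictionary whose keys occupy a bounded number of words can be kept in an uninitialized array, with constant worst-case time per operation [18, Exercise 2.12]. This uses a polynomial range of addresses, of which only $O(s)$ are touched. With hashing instead, the space is linear and the bound below holds in expectation.

**Proposition 2.** LSTIA runs in time $O(s)$ on every sample.

*Proof.*

*Preparation.* Build the tries of the inputs, of the reversed inputs and of the reversed outputs. Their nodes give integer names to the input prefixes, input suffixes and output suffixes. After a radix sort of its edges, the first trie yields the shortlex and lexicographic orders.

The lengths $|\ell_T(u)|$ are computed from the leaves upward. A group of outputs is represented by one member and the length of the group's common prefix. To unite two groups, compare their representatives and discard one. The comparison is charged to the discarded output, so the total cost is $O(s)$. Each $o_T(u,a)$ is now available as a segment of an output.

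For each factorization $w=ue$ of an input, store the name of $T_u(e)$ under the key $(u,e)$. Enter it also in a list for $u$ and in a list for $e$. There are at most $s$ entries. Taking the inputs in shortlex order leaves the list for each $u$ sorted by $e$.

*Maintaining the table.* Every $u\in P(T)$ carries the number of its $\equiv$-class, and every class points to its member of $R$, if it has one. When a new suffix $e$ enters $E$, go through the list for $e$. Give each $u$ in it a fresh class number determined by its old number and the name of $T_u(e)$. If $u\in R$, move the pointer to the new class. All other prefixes are undefined at $e$ and keep their numbers. A suffix enters $E$ at most once, so all these updates together cost $O(s)$. An edge of the current $H$ can then be found in constant time.

*Stage 1.* The least conflict of $T_x$ and $T_r$ is found by going through the list for $x$ and looking up each key $(r,e)$. Each $x$ is treated once, so the cost is $O(s)$.

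*Stages 2 and 3.* To test $w$, run $H$ on it, stopping if an edge is missing or the output ceases to be a prefix of $T(w)$. This takes time $O(1+|w|+|T(w)|)$. Indices beyond the stopping point are not good. For any other index, goodness is decided by one lookup and one comparison of names. So REFINE($w$), apart from the table update already counted, obeys the same bound. Each input is tested at most three times and refined at most twice.

*Output.* The transducers $H_i$ are never copied. We record the path of each input in $H_0$ and its path in Stage 3. By the proof of Proposition 1, one of these is the path required for its contribution. The outputs on that contribution are disjoint segments of $T(w)$. Hence $G$ is built in time $O(s)$. If $H_0$ is returned instead, its edges and final outputs come from distinct edges and nodes of the input trie. Their outputs have total length at most $s$, by (1). □

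*Example 2.* Let $T=\{(\lambda,\lambda),(b,\beta),(ac,\alpha),(bc,\beta)\}$. Stage 1 finds no conflict and leaves a single state, with loops $a/\alpha$ and $b/\beta$. In Stage 2 the input $b$ is translated correctly, but $ac$ is not. The refinement gives $R=\{\lambda,a\}$ and $E=\{c\}$. Now $b\equiv a$, and the state $a$ has no final output. So $H_0$ errs on $b$, which it had passed before, and $L=2$.

Stage 3 visits the heads $\lambda,ac,b,bc$ and marks only $b$. The spine is $\{\lambda,b\}$. The exit $a$ leads into a copy of $H_0$, and the exit $bc$ into a copy of $H_1$.

## V. IDENTIFICATION IN THE LIMIT WITH POLYNOMIAL DATA

Let $t$ be a subsequential function with $n$ tails. We first consider what LSTIA would do if it were given all of $t$. We then collect a small set of pairs that forces the same behaviour on every sample containing it.

**Definition 1.** The *ideal run* is the construction of Fig. 1 with the possibly infinite function $t$ in place of $T$. The result of the loop in Stage 2 is the table left by its last call of REFINE, or the unchanged table if there is no call.

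The ideal run serves only in the analysis. The proofs of Lemma 3 and Proposition 1 do not use the finiteness of $T$, so they apply to it.

**Theorem 1.** The ideal run is well defined, and:

(a) $|R|\le n$ throughout, and there are at most $n-1$ calls of REFINE;

(b) the result extends $t$ and has at most $n^3+n^2$ states, and $L\le B$ if Stage 3 is reached;

(c) every argument of REFINE and every member of $E$ has length at most $2nB$.

*Proof.* Inequivalent prefixes have different tails, so $|R|\le n$. Thus Stage 1 is finite, and (a) follows from Lemma 3.

The transducer $H_0$ is correct on all inputs after the last one refined in Stage 2. It therefore errs on only finitely many strings. By Lemma 2(b), these have length less than $B$. If there are any, $L$ is defined and $L\le B$. There are then finitely many heads, so Stage 3 is well defined.

The spine has at most $mL\le(n-1)B<n^3$ states, and there are at most $(m+1)n\le n^2$ states of the form $(i,r)$. Proposition 1 completes (b).

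For (c), a least conflict in Stage 1 has length less than $2B$, by Lemma 2(a). In Stage 2, let $p$ be the length of the string last refined, with $p=0$ at first. An error of length greater than $p+2B$ yields, by Lemma 2(a), a shorter error of length greater than $p$. So the next string refined has length at most $p+2B$, and all have length at most $2B(n-1)$.

In Stage 3, the string refined is either a head shorter than $L$, or has the form $zv$ with $|z|=L$. In the latter case Lemma 2(a) gives $|v|<2B$. Its length is less than $3B\le2nB$, since a call of REFINE requires $n\ge2$. Finally, REFINE adds to $E$ a suffix of its argument. □

**Definition 2.** Let $(R,E)$ be the last table of the ideal run, and put $K=(\{\lambda\}\cup RX)\cap P(t)$, so that $R\subseteq K$. The sample $S(t)$ consists of the following pairs of $t$:

1. for each $x\in K$, the pairs given by Lemma 1(a);
2. all pairs with input $xe$, where $x\in K$ and $e\in E\cup\{\lambda\}$;
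3. for each call REFINE($w$), the pair with input $w$ and, for each index $j$ probed by the binary search, the pair with input $r_je_j$ if it exists;
4. if Stage 3 is reached, a pair with a longest input on which $H_0$ errs; all pairs with input in $Z$; and, for each contributed edge or final output of $G$, a pair with a shortest input contributing it.

We have $|K|\le kn+1$ and $|E|\le n-1$. Since $R$ is prefix-closed, the strings of $K$ have length at most $n$. Items 1 and 2 therefore give at most $(kn+1)(n+2)$ pairs. Item 3 gives $O(n\log n)$ pairs, and item 4 gives $O(kn^3)$.

By Theorem 1, the inputs in items 1–3 have length $O(n^3)$. In item 4, the errors of $H_0$ and the strings of $Z$ are shorter than $B$. Suppose that $xv$, with exit $x$ of index $i$, contributes a given edge or final output. Run $\tau(t)$ and $H_i$ together, and delete from $v$ the cycles before and after one use of that edge or output. The new string lies in $Dom(t)$, has the same exit, and still contributes that edge or output. Its length is at most $L+2B\le3B$.

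Each output in $S(t)$ is written along a path of $\tau(t)$ of length $O(n^3)$. Hence $\|S(t)\|$ is polynomial in the size of $\tau(t)$.

**Theorem 2.** If $T$ is a sample with $S(t)\subseteq T\subseteq t$, then LSTIA returns on $T$ the result of the ideal run.

*Proof.* By item 1, for each $r$ in the final set $R$ we have $ra\in P(T)$ if and only if $ra\in P(t)$. For $x\in K$, the string $\ell_t(x)$ is a prefix of $\ell_T(x)$ because $T\subseteq t$, and item 1 forces equality. Consequently $T_x\subseteq t_x$ for $x\in K$, and $o_T(r,a)=o_t(r,a)$ for $r\in R$.

By item 2, the tails $T_x$ and $t_x$ coincide on the final set $E$ and on $\lambda$, including where they are undefined. So every table of the ideal run induces the same equivalence on $K$, and has the same table transducer, whether it is read in $T$ or in $t$.

We show by induction that the two runs make the same changes to the table, in the same order.

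In Stage 1, every conflict of $T_x$ and $T_r$ is a conflict of $t_x$ and $t_r$. If the latter have a conflict, the least one enters $E$, so it is visible in $T$ by item 2. Both runs therefore take the same decision about $x$.

In Stages 2 and 3, every error on $T$ is an error on $t$. Whenever the ideal run selects its next error, that string is in $Dom(T)$ by item 3, so it is also the next error selected on $T$. Whenever the ideal run finds no further error, neither does the run on $T$. Within a call of REFINE, item 3 and the inclusion $T_{r_j}\subseteq t_{r_j}$ show that each probed index is good in one run exactly when it is good in the other. The calls thus have the same effect.

At the end of Stage 2, both runs return $H_0$ if it extends $t$. Otherwise item 4 makes both continue with the same $L$. They then mark the same heads and obtain the same transducers $H_i$.

Finally, each input of $T$ contributes to $G$ exactly what it contributes in the ideal run. By item 4, no edge or final output of the ideal result is left out. □

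**Corollary 1.** If $t$ is total, then $S(t)$ has at most $(kn+1)(n+2)$ pairs, with inputs of length less than $3n$. On every sample $T$ with $S(t)\subseteq T\subseteq t$, LSTIA returns a transducer isomorphic to $\tau(t)$.

*Proof.* Total tails without a conflict are equal. Hence each $x$ treated in Stage 1 of the ideal run either enters $R$ or has the same tail as a member of $R$. In the latter case it stays equivalent to that member however $E$ grows.

At the end of the stage, the map $r\mapsto t_r$ is injective and preserves the initial state, the edges and the outputs. Its image is closed under the transitions of $\tau(t)$, so it is an isomorphism. Stage 2 then finds no error, and items 3 and 4 are empty. The lengths follow from Lemma 1, and Theorem 2 applies. □

The main result follows from Propositions 1 and 2, Theorems 1 and 2, and the count after Definition 2.

**Theorem 3.** LSTIA identifies every subsequential function, total or partial, in the limit from positive data. On every sample $T$ it returns, in time $O(\|T\|)$, a subsequential transducer that extends $T$. A target with $n$ tails has a characteristic sample of $O(kn^3)$ pairs with inputs of length $O(n^3)$, and the limit transducer has at most $n^3+n^2$ states.

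When a small transducer matters more than speed, the splicing can be left out.

**Corollary 2.** Modify LSTIA so that it repeats the loop of Stage 2 until a whole scan finds no error, and then returns $H$. This variant returns an extension of $T$ in time $O(q\|T\|)$, where $q$ is the number of states returned. Every subsequential function with $n$ tails has a characteristic sample of $O(kn^2)$ pairs for it, with inputs of length $O(n^3)$, and the limit transducer has at most $n$ states.

*Proof.* Every scan but the last adds a state, so there are at most $q$ scans. Each takes linear time, as in Proposition 2. In the ideal run $|R|\le n$ as before, so that run ends with an extension of $t$. The length bound of Theorem 1(c) holds for each scan separately. Define the sample by items 1–3 of Definition 2. The proof of Theorem 2 then applies without its last two paragraphs. □

## VI. DISCUSSION AND CONCLUSION

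The subsequential functions can be learned from positive examples in time proportional to the size of those examples. This order is optimal for an algorithm that returns consistent transducers, since a single long output must already be written out. Neither totality nor knowledge of the domain or of the transition structure is needed.

As in [1], the transducer obtained may be defined outside the domain of the target. This is unavoidable, because regular languages cannot be identified from positive data [19]. Note also that $n$ counts the tails of the partial function itself, and so reflects the complexity of its domain. If inputs are confined to an arbitrary set while size is measured by an unrestricted machine, polynomial characteristic samples need not exist, as Papazov and Flammarion show [20].

For partial targets, we have obtained linear time with $O(n^3)$ states, and at most $n$ states with a factor $n$ in time. We do not know whether linear time and $n$ states can be achieved together. The behaviour of the algorithm on small or noisy training sets has not been studied here.
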